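\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathrm{P_b}}
\def\eBP{\epsilon_{\mathrm{BP}}}
\def\EE{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}

\title{All-Order Finite-Length Analysis of Irregular LDPC Codes on the Erasure Channel under Unbounded Number of Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation decoding on the binary erasure channel is studied for a fixed unexpurgated irregular low-density parity-check ensemble whose degrees are bounded and at least two.
The coefficient $\alpha$ of $1/n$ in the bit error probability at blocklength $n$ is known when the number $t$ of iterations is fixed.
Here the coefficients of all powers of $1/n$ are derived.
For every erasure probability in $(0,1)$ outside a finite critical set, the expansion is proved to hold uniformly over $1\le t\le\infty$, and the limit of $\alpha$ as $t\to\infty$ is obtained in closed form.
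Across the threshold, provided that it differs from the stability bound, the expansion holds uniformly for $t=o(n^{1/6})$.
The exponent $1/6$ is optimal when the threshold comes from a single quadratic tangency.
\end{abstract}

\section{Introduction}
The subject of this paper is belief propagation (BP) decoding of low-density parity-check (LDPC) codes on the binary erasure channel (BEC).
We write $\Pb(n,\epsilon,t)$ for the expected fraction of bits left undecided by $t$ iterations, where $n$ is the blocklength and $\epsilon$ is the erasure probability.
Density evolution~\cite{RU} gives the limit $\Pb(\infty,\epsilon,t)$, and with it the threshold $\eBP$ below which this limit vanishes as $t\to\infty$.

Most finite-length results concern $t=\infty$.
Exact formulas exist~\cite{DPTRU}, but their cost grows with $n$.
For an ensemble $(\lambda,\rho)$ and $\epsilon<\eBP$, it is known that
\begin{equation}
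\Pb(n,\epsilon,\infty)=\frac12\,\frac{\epsilon\lambda'(0)\rho'(1)}{1-\epsilon\lambda'(0)\rho'(1)}\,\frac1n+o\Bigl(\frac1n\Bigr);\label{floor}
\end{equation}
see \cite{DRU} and \cite[Eq.~(1)]{MTKS13}.
The window $\epsilon-\eBP=O(n^{-1/2})$ is the subject of scaling laws~\cite{AMRU,DM,NKS}.

For fixed $t$, the coefficient $\alpha(\epsilon,t)$ of $n^{-1}$ is the sum of a contribution $\beta$ of cycle-free neighborhoods and a contribution $\gamma$ of single-cycle neighborhoods.
It was found for regular ensembles in~\cite{MKSS}.
Mori, Tanaka, Kasai and Sakaniwa~\cite[Theorem~1]{MTKS09} completed the irregular case by computing $\beta$.
Their later paper~\cite{MTKS13}, the closest work known to us, adds uniformity in $\epsilon$ for fixed $t$ and studies $\lim_{t\to\infty}\alpha(\epsilon,t)$ for regular ensembles.
Two questions are raised in~\cite{MTKS09}.
The first is whether this limit exists for irregular ensembles, and what it is.
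The second is why the approximation by $\alpha$ remains accurate when $t$ is so large that almost every neighborhood has many cycles.

In this paper, for unexpurgated ensembles with bounded degrees at least two, we construct coefficients $\alpha_k$, with $\alpha_0=\Pb(\infty,\epsilon,t)$ and $\alpha_1=\alpha$, such that for each $m\ge0$
\begin{equation}
\Bigl|\Pb(n,\epsilon,t)-\sum_{k=0}^m\frac{\alpha_k(\epsilon,t)}{n^k}\Bigr|\le C\Bigl(\frac{\kappa}{n}\Bigr)^{m+1},
\qquad |\alpha_k(\epsilon,t)|\le C\kappa^k\quad(k\le m).\label{main}
\end{equation}
The constant $C$ depends on neither $n$ nor $t$.
For all but finitely many $\epsilon\in(0,1)$, one can take $\kappa=1$ for all $t\le\infty$.
Thus the accuracy of the expansion does not depend on neighborhoods having few cycles, which answers the second question in an asymptotic sense.
For the same $\epsilon$, we answer the first question with a closed formula.
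Across a threshold that differs from the stability bound, one can take $\kappa=t^6$.
The exponent $6$ is optimal for the simple thresholds defined below.

We follow the residual graph instead of enumerating neighborhoods.
Its Markov property is classical~\cite{LMSS,AMRU}, and the equivalence of BP with parallel peeling appears in~\cite{SBO}.
Rescaling degree counts into martingales is familiar from the study of cores~\cite{JL}.
Our second-moment calculation is a parallel-schedule analogue of covariance evolution~\cite{AMRU,NKS}.
Expanding an expectation by a backward recursion is the method of~\cite{TT}, and $1/n$ corrections for discrete-time population chains are developed in~\cite{GLM}.
The difficulties specific to decoding are that the limiting dynamics has a continuum of absorbing states, is singular at the empty graph, and slows down near the threshold.

Section~\ref{sec:outline} gives an exact finite-length form of density evolution.
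Section~\ref{sec:all} proves~\eqref{main} and the optimality of the exponent.
Section~\ref{sec:first} evaluates $\alpha$ and its limit, Section~\ref{sec:num} gives examples, and Section~\ref{sec:end} concludes.

\section{Outline of calculation of $\alpha_k(\epsilon,t)$}\label{sec:outline}
Fix edge-perspective degree distributions $\lambda(z)=\sum_{i\ge2}\lambda_iz^{i-1}$ and $\rho(z)=\sum_{j\ge2}\rho_jz^{j-1}$, which are polynomials with rational coefficients.
Let $L$ be the node-perspective variable degree distribution.
The blocklength ranges over the values for which all node counts are integers.
The $E=nL'(1)$ sockets on each side are matched uniformly at random.
We put $h:=1/E$ and $\bar z:=1-z$.
The positive constants $c$ and $C$ may change from line to line, and $\asymp$ means equality up to such constants.

Define
\[
a(z):=\epsilon\lambda(z),\qquad b(z):=1-\rho(1-z),\qquad f:=a\circ b,\qquad g(z):=z-f(z).
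\]
Let $\vartheta_s:=a$ for even $s$ and $\vartheta_s:=b$ for odd $s$.
Density evolution, written in half-iterations, is
\begin{equation}
x_{-1}=1,\qquad x_{s+1}=\vartheta_s(x_s),\qquad \Pb(\infty,\epsilon,t)=\epsilon L(x_{2t}).\label{de}
\end{equation}
For $\epsilon\in(0,1)$, the sequence $q_t:=x_{2t-1}$ satisfies $q_{t+1}=f(q_t)$ and decreases strictly to the largest fixed point $q_\infty$ of $f$ in $[0,1]$.
Since $g>0$ on $(q_\infty,1]$, we have $f'(q_\infty)\le1$.

We call $\epsilon$ \emph{critical} if $f'(q_\infty)=1$.
Such an $\epsilon$ is either the stability bound $1/(\lambda'(0)\rho'(1))$ or a critical value of the rational function $z/\lambda(b(z))$.
Hence there are finitely many.
It always holds that $\eBP\lambda'(0)\rho'(1)\le1$, and we call the threshold \emph{marginal} in the case of equality.
We call it \emph{simple} if it lies in $(0,1)$, is not marginal, and at $\epsilon=\eBP$ the map $f$ has exactly one fixed point $q^*$ in $(0,1]$, with $f''(q^*)\ne0$.

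We now describe the decoder at finite $n$.
Let $U_t$ be the set of variable nodes undecided after $t$ iterations, so that $U_0$ is the set erased by the channel.
Let $\cE_{-1}$ be the set of all edges, and let $\cE_{2t}$ be the set of edges incident to $U_t$.
Let $\cE_{2t+1}$ consist of the edges of $\cE_{2t}$ that share their check node with another edge of $\cE_{2t}$.
Put $N_s:=|\cE_s|$.

\emph{Side $s$} means the variable side for even $s$ and the check side for odd $s$.
For $s\ge1$, let $\cA_s$ be the set of side-$s$ sockets of $\cE_{s-1}$.
Let $\cF_s$ be generated by $U_0,\cA_1,\dots,\cA_s$, and let $\cF_{-1}$ be trivial.
We include a proof of the following known facts.

\begin{lemma}\label{peel}
$U_{t+1}$ is the set of variable nodes all of whose edges lie in $\cE_{2t+1}$.
For $s\ge1$, given $\cF_{s-1}$, the two socket sets of $\cE_{s-2}$ are known and are matched uniformly.
In particular, $\cA_s$ is a uniform $N_{s-1}$-subset of the $N_{s-2}$ side-$s$ sockets of $\cE_{s-2}$.
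\end{lemma}
\begin{proof}
Let $e$ be an edge at $v\in U_t$, and let $e'$ be another edge at the same check node, with variable end $v'$.
Known messages stay known, so $v$ has sent only erasures.
Hence the check-to-variable message on $e'$ in iteration $t$ is an erasure; for $t=0$ this is the initialization.
It follows that $v'$ sends an erasure on $e'$ in iteration $t+1$ exactly when $v'\in U_t$.
So $v$ receives an erasure on $e$ in that iteration exactly when $e\in\cE_{2t+1}$.

Consequently $\cA_s$ determines the side-$s$ sockets of $\cE_s$.
By induction, an atom of $\cF_{s-1}$ specifies $U_0$, and requires of the matching only that it pair the two prescribed socket sets of each of $\cE_{-1}\supseteq\dots\supseteq\cE_{s-2}$.
This leaves the matching inside the last pair free.
\end{proof}

For $k\ge2$, a \emph{$k$-block of step $s$} is a set of $k$ sockets of the following kind.
For $s=2t$, it is the full socket set of a node in $U_t$.
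For odd $s$, it is any set of $k$ sockets of $\cE_s$ at one check node.
Let $W_{s,k}$ be the number of $k$-blocks.
For $s\ge1$, the blocks of step $s$ are exactly the blocks of step $s-2$ contained in $\cA_s$.
The identity
\begin{equation}
\sum_{k\ge2}(-1)^kk\binom jk z^{k-1}=j(1-\bar z^{j-1})\label{binom}
\end{equation}
at $z=1$ shows that $N_s=\sum_k(-1)^{sk}kW_{s,k}$ for odd $s$, and this is clear for even $s$.

Put $X_{-1}:=1$.
As long as $X_s>0$, define $X_{s+1}:=hN_s/X_s$ and
\[
\Theta_s(z):=h\sum_{k\ge2}(-1)^{sk}\,kW_{s,k}X_s^{-k}z^{k-1}.
\]
Then $X_0=1$, $\Theta_{-1}=b$ by~\eqref{binom}, $\EE\Theta_0=a$, and
\begin{equation}
X_{s+1}=\Theta_s(X_s),\qquad \frac{|U_t|}{n}=L'(1)\int_0^{X_{2t}}\Theta_{2t}(z)\,dz.\label{rde}
\end{equation}
Thus the finite decoder obeys~\eqref{de} exactly, with random degree distributions.

Set $\Theta_{-2}:=a$, $\Delta_s:=\Theta_s-\Theta_{s-2}$ and $w_0:=1$.
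For $s\ge1$, set
\[
p_s:=\frac{N_{s-1}}{N_{s-2}}=\frac{X_s}{X_{s-2}},\qquad w_s:=1-p_s .
\]
We identify polynomials with their coefficient vectors, and $\|\cdot\|$ is the maximum norm.
The next lemma is the source of uniformity in $t$: every moment of $\Delta_s$ carries the factor $w_s$, and these factors are summable.

\begin{lemma}\label{mom}
Let $\nu\ne0$ be a multi-index, let $l\ge\lceil|\nu|/2\rceil$, and let $\eta>0$.
As $h\to0$, uniformly in $s\ge0$ and $\epsilon$ on the event $X_{s-1},X_s\ge\eta$,
\[
\EE[\Delta_s^\nu\mid\cF_{s-1}]=w_s\Bigl(\sum_{j=\lceil|\nu|/2\rceil}^{l-1}\mu_{s,\nu,j}h^j+O(h^l)\Bigr).
\]
Here $\mu_{0,\nu,j}$ is a polynomial in $\epsilon$.
For $s\ge1$, $\mu_{s,\nu,j}$ is a polynomial in $\Theta_{s-2}$, $X_{s-2}^{\pm1}$, $X_{s-1}^{\pm1}$ and $X_s^{\pm1}$, whose form depends on $s$ only through its parity.
\end{lemma}
\begin{proof}
For $s=0$, these are central moments of independent binomial variables.
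Let $s\ge1$, $p=p_s$ and $\omega_k=hW_{s-2,k}$.
Let $\ell=hN_{s-2}$, which is a linear form in $\omega$.
The coefficients of $\Delta_s$ are $(-1)^{sk}kX_{s-2}^{-k}Y_k$, where $Y_k:=p^{-k}hW_{s,k}-\omega_k$.
A given set of $K$ sockets lies in $\cA_s$ with probability
\begin{equation}
\pi_K=\prod_{i=0}^{K-1}\frac{p\ell-ih}{\ell-ih}.\label{pi}
\end{equation}
A product of $j$ of the $W_{s,k}$ has conditional mean $\sum_Kn_K\pi_K$.
Here $n_K$ counts the $j$-tuples of blocks of step $s-2$, of the prescribed sizes, whose union has $K$ sockets.
Each block lies within one node.
So $n_K$ is a polynomial of degree at most $j$ in the numbers of nodes with $2,3,\dots$ sockets in $\cE_{s-2}$.
These numbers are related to the $W_{s-2,k}$ by an invertible triangular linear map.
Hence $\EE[Y^\nu\mid\cF_{s-1}]$ is a polynomial $\Phi(\omega,p,h)$ divided by a power of $p$ and by finitely many factors $\ell-ih$.

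This formula holds for any collection of nodes and any sample size.
Fix a rational $\omega$ for which all the node numbers are positive, and a rational $p\in(0,1]$.
Let $h\to0$ through values that make all counts integers.
The moment vanishes if $p=1$.
In general, exchanging one sampled socket changes $W_{s,k}$ by $O(1)$.
Azuma's inequality and $\pi_k=p^k+O(h)$ then show that the moment is $O(h^{|\nu|/2})$.
These $\omega$ are dense in an open set, and these $p$ are dense in $(0,1]$.
So $\Phi$ is divisible by $(1-p)h^{\lceil|\nu|/2\rceil}$.
Now expand in $h$ and substitute $\ell=X_{s-2}X_{s-1}\ge\eta^2$.
\end{proof}

\section{$\alpha_k(\epsilon,t)$ for irregular ensembles}\label{sec:all}
We regard $\Theta_0,\dots,\Theta_T$ also as free complex variables.
A \emph{path of radius $r$} is such a sequence with $\|\Theta_s-\vartheta_s\|<r$ for all $s$.
On a path, $X_s$ is defined by~\eqref{rde}, and $w_s$ and $\mu_{s,\nu,j}$ by their formulas.
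These quantities depend only on $\Theta_0,\dots,\Theta_{s-1}$.
A path is \emph{frozen after $s_0\ge-1$} if $\Theta_s=\Theta_{s-2}$ for all $s>s_0$.

Given constants $\eta,B>0$, we call $(T,r)$ \emph{admissible} if $0<r\le\eta$ and the following hold.
\begin{itemize}
\item[(A1)] $x_s\ge2\eta$ and $|X_s-x_s|\le\eta$ for $s\le T$, on every path of radius $r$.
\item[(A2)] $\sum_{s_0<s\le T}|w_s|\le B$ on every path of radius $r$ frozen after $s_0$, for every $s_0$.
\end{itemize}

Let $F_0,\dots,F_m$ be holomorphic functions of the path.
Define functions $u_{s,k}(\Theta_0,\dots,\Theta_s)$ by $u_{T,k}:=F_k$ and
\begin{equation}
u_{s-1,k}:=\Bigl[u_{s,k}+w_s\sum_{j=1}^k\mathcal D_{s,j}u_{s,k-j}\Bigr]_{\Theta_s=\Theta_{s-2}},
\qquad
\mathcal D_{s,j}:=\sum_{1\le|\nu|\le2j}\frac{\mu_{s,\nu,j}}{\nu!}\,\partial_{\Theta_s}^\nu .\label{rec}
\end{equation}
The recursion ends with numbers $u_{-1,k}$.
The coefficients in~\eqref{main} are
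\begin{equation}
\alpha_k(\epsilon,t):=\frac{u_{-1,k}}{L'(1)^k}
\quad\text{for}\quad T=2t,\quad F_0=L'(1)\int_0^{X_T}\Theta_T(z)\,dz,\quad F_1=F_2=\dots=0.\label{alphak}
\end{equation}
In this case $u_{s,k}$ depends only on $(X_{s-1},\Theta_{s-1},\Theta_s)$.
To obtain $\alpha_0,\dots,\alpha_m$, one needs only its Taylor coefficients of order at most $2(m-k)$ at $(x_{s-1},\vartheta_{s-1},\vartheta_s)$.
For fixed $m$ and a fixed ensemble, the calculation therefore takes $O(t)$ arithmetic operations.

\begin{lemma}\label{expand}
Let $(T,r)$ be admissible, and let $|F_k|\le B$ on paths of radius $r$.
Let $Z\in[0,1]$ be a random variable such that
\[
\Bigl|\EE[Z\mid\cF_T]-\sum_{k=0}^mh^kF_k\Bigr|\le Bh^{m+1}
\]
whenever the random path has radius $r$.
Then
\[
|u_{-1,k}|\le Cr^{-2k}\quad(k\le m),\qquad
\Bigl|\EE Z-\sum_{k=0}^mh^ku_{-1,k}\Bigr|\le C\Bigl(\frac h{r^2}\Bigr)^{m+1},
\]
where $C$ depends only on $\lambda,\rho,m,\eta$ and $B$.
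\end{lemma}
\begin{proof}
\emph{Coefficients.}
Iterating~\eqref{rec} gives
\begin{equation}
u_{s,k}=F_k+\sum_{i=s+1}^Tw_i\sum_{j=1}^k\mathcal D_{i,j}u_{i,k-j},\label{unroll}
\end{equation}
where the right side is evaluated on the extension frozen after $s$.
We claim that $|u_{s,k}|\le Cr^{-2k}$ on paths of radius $r(1-k/(2m+2))$.
The $\mu_{i,\nu,j}$ are bounded by (A1).
By induction on $k$ and Cauchy's estimate,
$|\mathcal D_{i,j}u_{i,k-j}|\le Cr^{-2j}r^{-2(k-j)}$.
So the claim follows from~\eqref{unroll} and (A2).
A further use of Cauchy's estimate gives, on paths of radius $r/2$,
\begin{equation}
|\partial_{\Theta_s}^\nu u_{s,k}|\le Cr^{-2k-|\nu|}\qquad(|\nu|\le2m+2).\label{deriv}
\end{equation}
If $h/r^2$ exceeds a fixed constant, the second assertion follows from the first.
We may therefore assume that $h/r^2$ is small.

\emph{Exit probability.}
Let $\sigma$ be the first $s\le T$ at which the random path has $\|\Theta_s-\vartheta_s\|\ge r/2$, with $\sigma=\infty$ if there is none.
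For $s\le\sigma\wedge T$, (A1) gives $X_s\ge\eta$, so $\Theta_s$ is defined and Lemma~\ref{mom} applies.
On the random path we have $w_s\ge0$, and
\begin{equation}
\sum_{s=0}^{\sigma\wedge T}w_s\le1+\frac1\eta\sum_{s=1}^{\sigma\wedge T}(X_{s-2}-X_s)\le1+\frac2\eta.\label{budget}
\end{equation}
Along each parity, decompose a coefficient of the stopped process $\Theta_s-\vartheta_s$ into its drift and a martingale.
By Lemma~\ref{mom} and~\eqref{budget}, the drift and the predictable quadratic variation $Q$ are at most $Ch$.
Likewise the $(2m+2)$th moments of the martingale differences have sum at most $Ch^{m+1}$.
The Burkholder--Rosenthal inequality~\cite{Bu} bounds the $(2m+2)$th moment of the maximum of the martingale by a constant times this sum plus a constant times $\EE Q^{m+1}$.
Hence
\begin{equation}
\EE\max_{s\le\sigma\wedge T}\|\Theta_s-\vartheta_s\|^{2m+2}\le Ch^{m+1},
\qquad \Pr(\sigma\le T)\le C(h/r^2)^{m+1}.\label{exit}
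\end{equation}

\emph{Telescoping.}
Put $u_s:=\sum_{k\le m}h^ku_{s,k}$.
Let $Y_s$ equal $u_s$ on $\{\sigma>s\}$ and $0$ elsewhere.
On $\{\sigma\ge s\}$, let $\hat Y_s$ be the Taylor polynomial of $u_s$ of degree $2m+1$ in its last argument, centered at $\Theta_{s-2}$ and evaluated at $\Theta_s$.
Then
\[
|Y_s-\hat Y_s|\le C\|\Delta_s/r\|^{2m+2}+C\,\mathbf 1\{\sigma=s\}.
\]
If $\sigma>s$, this is Taylor's theorem with~\eqref{deriv}.
If $\sigma=s$, it follows by bounding each term of $\hat Y_s$ by~\eqref{deriv}.

Next, Lemma~\ref{mom} gives
\[
\EE[\hat Y_s\mid\cF_{s-1}]=u_{s-1}+O\bigl(w_s(h/r^2)^{m+1}\bigr).
\]
Indeed, the terms of order at most $m$ in $h$ are exactly those of~\eqref{rec}.
Each remainder is $O(w_sh^{k+l}r^{-2k-|\nu|})$ with $l=\max\{m+1-k,\lceil|\nu|/2\rceil\}$, and so is $O(w_s(h/r^2)^{k+l})$.
Summing over $s$ with~\eqref{budget} and~\eqref{exit} yields $|\EE Y_T-u_{-1}|\le C(h/r^2)^{m+1}$.
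Finally, $|\EE Z-\EE Y_T|\le Bh^{m+1}+\Pr(\sigma\le T)$.
\end{proof}

The size of the remainder is now a deterministic question about perturbations of density evolution.

\begin{lemma}\label{stab}
Let $\epsilon$ lie in a compact set $I\subset(0,1)$, let $T\ge1$, and let $x_s\ge2\eta$ for $s\le T$.
\begin{itemize}
\item[(i)] The pair $(T,cT^{-3})$ is admissible.
\item[(ii)] If $f'\le1-\chi$ on $[q_\infty,q_{t_0}]$ with $0<\chi\le1$, then $(T,c\chi^2)$ is admissible.
\end{itemize}
The constants $c$ and $B$ depend only on $\lambda,\rho,I,\eta$ and, in (ii), on $t_0$.
\end{lemma}
\begin{proof}
On a path of radius $r$, let $\tilde q_t:=X_{2t-1}$ and $e_t:=|\tilde q_t-q_t|$.
Let $d_t:=q_t-q_{t+1}=g(q_t)$, so that $\sum_td_t\le1$.
We have $\tilde q_{t+1}=\tilde f_t(\tilde q_t)$, where $\tilde f_t:=\Theta_{2t}\circ\Theta_{2t-1}$ satisfies $|\tilde f_t-f|+|\tilde f_t'-f'|\le Cr$ on $|z|\le2$.
Hence $e_0=0$ and, while $e_t\le1$,
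\begin{equation}
e_{t+1}\le f'(q_t)e_t+Ce_t^2+Cr,\qquad |X_{2t}-x_{2t}|\le C(e_t+r).\label{err}
\end{equation}
On the frozen part of a path, $|X_{s+1}-X_{s-1}|\le C|X_s-X_{s-2}|$.
It therefore suffices to make $\max_te_t$ small and to bound the sum, over the frozen part, of
\begin{equation}
\tilde d_t:=|\tilde q_{t+1}-\tilde q_t|\le d_t+e_t+e_{t+1}.\label{dt}
\end{equation}

(i) For $2t+1\le T$, we have
\begin{equation}
f'(q_t)d_t\le d_{t+1}+Cd_t^2,\qquad d_{t+1}\ge cd_t,\qquad f'(q_t)\le1+C\sqrt{d_t}.\label{three}
\end{equation}
For $t=0$, this holds because $d_0$ and $d_1$ are bounded below on $I$.
For $t\ge1$, the first two inequalities follow from $d_{t+1}=f(q_t)-f(q_t-d_t)$ and from $f'\ge c$ on $[2\eta,\max I]$.
For the third, take $v=(1-\epsilon)\sqrt{d_t}$.
Then $q_t+v\le1$, and so
\[
0\le g(q_t+v)\le d_t+v(1-f'(q_t))+Cv^2 .
\]

Put $\hat d_t:=d_t+T^{-2}$.
Since $T^{-2}\sqrt{d_t}\le T^{-1}\hat d_t$, \eqref{three} gives
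\[
\hat d_t\le C\hat d_{t+1},\qquad f'(q_t)\hat d_t\le\bigl(1+C(d_t+T^{-1})\bigr)\hat d_{t+1}.
\]
As long as $\omega_t:=e_t/\hat d_t\le1/2$, \eqref{err} now gives
\[
\omega_{t+1}\le\bigl(1+C(d_t+T^{-1})\bigr)\omega_t+CrT^2 .
\]
The product of the multipliers is bounded, so $\omega_t\le CrT^3$.
For $r=cT^{-3}$ with $c$ small, the induction closes and proves (A1).
Also $\sum_te_t\le\sum_t\hat d_t\le3$, so~\eqref{dt} proves (A2).

(ii) By~\eqref{err}, $e_t\le Cr$ for $t\le t_0$.
After that, $e_{t+1}\le(1-\chi/2)e_t+Cr$ as long as $Ce_t\le\chi/2$.
For $r=c\chi^2$ with $c$ small, it follows that $e_t\le Cc\chi$ for all $t$.
This proves (A1).

For $t\ge t_0$, the segment from $\tilde q_t$ to $\tilde q_{t+1}$ is within $Cc\chi$ of $[q_{t+1},q_t]$, where $0\le f'\le1-\chi$.
So $|\tilde f_t'|\le1-\chi/2$ on the segment.
Discard the first $t_0+2$ terms of the frozen part.
On the rest, $\tilde f_{t+1}=\tilde f_t$, and hence $\tilde d_{t+1}\le(1-\chi/2)\tilde d_t$.
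By~\eqref{dt}, the first $\lceil2/\chi\rceil$ remaining terms have a bounded sum.
Each later group of that length has sum at most half that of the group before it.
This proves (A2).
\end{proof}

Below the threshold, $x_s\to0$ and (A1) eventually fails.
We stop before this happens, at a step where the residual graph has only small components, and treat all later iterations at once.

\begin{lemma}\label{sub}
Let $T=2t_1+1$, and suppose that $x_{T-1},x_T\ge\eta_0$ and $a'(x_{T-1})\rho'(1)\le1-\eta_0$ for some $\eta_0>0$.
Let $(T,r)$ be admissible, with $\eta$ sufficiently small in terms of $\lambda,\rho,\eta_0$.
Then for each $t_1\le t\le\infty$ there are functions $F_k^{(t)}$ for which $Z=|U_t|/n$ satisfies the hypotheses of Lemma~\ref{expand}.
The bounds depend only on $\lambda,\rho,m,\eta_0$.
Moreover, $F_k^{(t)}\to F_k^{(\infty)}$ pointwise.
\end{lemma}
\begin{proof}
Given $\cF_T$, the graph $\cE_{T-1}$ is a uniform matching with $N=X_{T-1}X_T/h$ edges.
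By~\eqref{binom}, its edge-perspective degree distributions are
\[
\tilde\lambda(z)=\frac{\Theta_{T-1}(X_{T-1}z)}{X_T},\qquad
\tilde\rho(z)=1-\frac{\Theta_T(X_T\bar z)}{X_{T-1}} .
\]
We use the same formulas on complex paths.
On the unperturbed path they give probability generating functions $\lambda_*$ and $\rho_*$, with
\[
\lambda_*'(1)\ge1,\qquad \lambda_*'(1)\rho_*'(1)=a'(x_{T-1})\rho'(1)\le1-\eta_0 .
\]
Take $A_{\rm v}=1+v$ and $A_{\rm c}=1+(1+\eta_0)\lambda_*'(1)v$ with $v>0$ small.
Expansion in $v$ shows that $\rho_*(A_{\rm c})\le\theta A_{\rm v}$ and $\lambda_*(A_{\rm v})\le\theta A_{\rm c}$, where $v$ and $\theta<1$ depend only on $\lambda,\rho,\eta_0$.

Explore the component of a uniformly chosen variable socket.
Its node is the root, and has degree $i$ with probability $\tilde\lambda_i$.
Call the unmatched sockets of discovered nodes open.
At each step, reveal the partner of the oldest open socket, breaking ties by cyclic order from the socket at which a node was entered.

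Put $\zeta=1/N$, and suppose that $i$ edges and $l$ check nodes of degree $j$ have been found.
An open variable socket leads to a new check node of degree $j$, or to a specified open check socket, with respective probabilities
\[
\frac{\tilde\rho_j-jl\zeta}{1-i\zeta},\qquad\frac{\zeta}{1-i\zeta}.
\]
The rules for an open check socket are symmetric.
For a record $G$ of the first $k$ steps, let $P(G)$ be the product of these factors, including the root factor.
It is the probability of $G$ when $k\le N$, and it makes sense for complex $\tilde\lambda,\tilde\rho,\zeta$.

Let $|\zeta|\le\eta/k$.
Weight each record by $|P(G)|$, times $A_{\rm v}$ for each open variable socket, times $A_{\rm c}$ for each open check socket.
During the first $k$ steps there are $O(k)$ discovered sockets.
Also $\|\tilde\lambda-\lambda_*\|+\|\tilde\rho-\rho_*\|\le C\eta$.
So the one-step extensions of a record have total weight at most $\theta+C\eta$ times its own.
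Choose $\eta$ so that $\theta_1:=\theta+C\eta<1$.
Then
\begin{equation}
\sum_{G\text{ of length }k}|P(G)|\le C\theta_1^k\qquad(|\zeta|\le\eta/k),\label{tail}
\end{equation}
where the sum includes unfinished records.

By Lemma~\ref{peel}, a finished record determines whether its root is in $U_t$.
Let $H_k(\zeta)$ be the sum of $P(G)/\deg(\text{root})$ over the finished records of length $k$ whose root is in $U_t$.
Then
\[
\EE[Z\mid\cF_T]=L'(1)X_{T-1}X_T\sum_{k\le N}H_k(1/N).
\]
By~\eqref{tail} and Cauchy's estimate, the coefficient $H_{k,j}$ of $\zeta^j$ in $H_k$ satisfies $|H_{k,j}|\le C\theta_1^k(k/\eta)^j$.
For $k\le\eta N/2$, truncating $H_k(1/N)$ after order $m$ therefore costs at most $C\theta_1^k(k/(\eta N))^{m+1}$.
The longer records have exponentially small total probability, by~\eqref{tail} at $k=\lfloor\eta N/2\rfloor$.
The corresponding tails of $\sum_kH_{k,j}$ are exponentially small as well.
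Thus
\[
F_j^{(t)}:=L'(1)(X_{T-1}X_T)^{1-j}\sum_{k\ge1}H_{k,j}
\]
are bounded holomorphic functions with the required property.
Each $H_k$ is eventually constant in $t$, so dominated convergence gives the last assertion.
\end{proof}

\begin{theorem}\label{thm:main}
For every noncritical $\epsilon\in(0,1)$ and every $k$, the limit $\alpha_k(\epsilon,\infty):=\lim_{t\to\infty}\alpha_k(\epsilon,t)$ exists.
For every $m\ge0$, \eqref{main} holds for all blocklengths in each of the following cases.
\begin{itemize}
\item[(a)] $\epsilon$ lies in a compact set $I\subset(0,1)$ of noncritical values, $1\le t\le\infty$, and $\kappa=1$.
\item[(b)] $\epsilon$ lies in a compact set $I\subset(0,1)$ that does not contain a marginal threshold, $1\le t<\infty$, and $\kappa=t^6$.
\item[(c)] The threshold is simple, $\delta:=\epsilon-\eBP$ is nonzero and sufficiently small in absolute value, and $1\le t\le\infty$. Here $\kappa=\delta^{-2}$ for $\delta>0$, and $\kappa=|\delta|^{-3}$ for $\delta<0$.
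\end{itemize}
The constant $C$ depends only on $\lambda,\rho,m$ and, in (a) and (b), on $I$.
\end{theorem}
\begin{proof}
First let $t<\infty$.
For fixed $\epsilon$ and $t$, \eqref{rde} and Lemmas~\ref{expand} and~\ref{stab}(i) show that~\eqref{alphak} gives the asymptotic expansion of $\Pb$.
Such an expansion is unique.
So every application of Lemma~\ref{expand} to $Z=|U_t|/n$ produces the same coefficients, and proves~\eqref{main} with $\kappa=r^{-2}$.

Let $J\subset(0,1)$ be a compact set on which $\epsilon\lambda'(0)\rho'(1)<1$.
Choose $y_0\in(0,1)$ such that $\epsilon\lambda'(y_0)\rho'(1)<1$ on $J$.
Let $t_1=t_1(\epsilon)\le\infty$ be the first $t$ with $x_{2t}\le y_0$.
The $x_s$ with $s\le2t_1+1$ are bounded below uniformly on $J$, because $x_{2t}>y_0$ for $t<t_1$ and $a,b$ are positive and increasing on $(0,1]$.
For $t\le t_1$, use~\eqref{alphak}.
For $t>t_1$, use Lemma~\ref{sub} with $T=2t_1+1$.
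In both cases Lemma~\ref{stab}(i) applies, and proves~\eqref{main} on $J$ with
\begin{equation}
\kappa=\min\{t,t_1(\epsilon)\}^6.\label{star}
\end{equation}

For (a) and (b), it suffices by compactness to work near each $\epsilon_0\in I$.

(a) If $q_\infty=0$ at $\epsilon_0$, then $\epsilon_0\lambda'(0)\rho'(1)<1$.
By continuity, $t_1$ is bounded near $\epsilon_0$, and~\eqref{star} applies.
If $q_\infty>0$, choose $0<z_-<q_\infty<z_+<1$ with $f'<1$ on $[z_-,z_+]$, and choose $t_0$ with $q_{t_0}<z_+$.
Then $g(z_-)<0$.
These strict inequalities persist near $\epsilon_0$.
So Lemma~\ref{stab}(ii) gives one radius that is admissible for all $T$ and all nearby $\epsilon$.

(b) If $\epsilon_0\lambda'(0)\rho'(1)<1$, use~\eqref{star}.
Otherwise $\epsilon_0>\eBP$, by the assumption on $I$.
All $x_s$ are then bounded below near $\epsilon_0$, and Lemma~\ref{stab}(i) applies with $T=2t$.

(c) Let $g_*$ be the function $g$ at the threshold.
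It is nonnegative on $[0,1]$, and $g_*(z)\asymp(z-q^*)^2$ for $z$ bounded away from $0$.
Moreover,
\[
g(z)=g_*(z)-\delta\lambda(b(z)).
\]
For $\delta>0$, it follows that $q_\infty-q^*\asymp\sqrt\delta$.
For a fixed $z_+$ slightly above $q^*$, we get $g'(z)\ge c(z-q^*)-C\delta\ge c\sqrt\delta$ on $[q_\infty,z_+]$.
A fixed $t_0$ has $q_{t_0}<z_+$ for all small $\delta$.
Lemma~\ref{stab}(ii) now gives $r=c\delta$.

For $\delta<0$, as long as $q_t$ is bounded away from $0$,
\begin{equation}
d_t=q_t-q_{t+1}\asymp|\delta|+(q_t-q^*)^2.\label{neck}
\end{equation}
The orbit thus spends $O(|\delta|^{-1/2})$ steps within $\sqrt{|\delta|}$ of $q^*$.
It spends $O(1+2^{-j}|\delta|^{-1/2})$ steps at distance between $2^j\sqrt{|\delta|}$ and $2^{j+1}\sqrt{|\delta|}$.
Summing over the $O(\log(1/|\delta|))$ values of $j$ gives $t_1\le C|\delta|^{-1/2}$, and~\eqref{star} applies.

It remains to let $t\to\infty$ at a noncritical $\epsilon$.
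Recall that bounded pointwise convergence of holomorphic functions implies convergence of their derivatives.
If $q_\infty=0$, then $T$ is fixed, and the $u_{-1,k}$ converge by Lemma~\ref{sub} and~\eqref{rec}.
If $q_\infty>0$, one radius is admissible for all $T=2t$.
By (A2), $X_{2t}$ converges on each frozen path, so each $u_{s,0}$ converges.
Induction on $k$ in~\eqref{unroll}, with the summands dominated by $C|w_i|$, shows that each $u_{s,k}$ converges.
Finally, let $t\to\infty$ in~\eqref{main} with $n$ fixed.
\end{proof}

Above a simple threshold, part (c) covers $\delta\gg n^{-1/2}$, and so reaches the order of the scaling window.
Part (b) shows that density evolution is uniformly accurate around a simple threshold when $t=o(n^{1/6})$.
The next theorem shows that the exponents $6$ in (b) and $3$ in (c) cannot be reduced.

\begin{theorem}\label{thm:sharp}
Let the threshold be simple.
There is $c>0$ such that, for all large $t$ and all blocklengths $n\le ct^6$, some $\epsilon$ with $\eBP-\epsilon\asymp t^{-2}$ satisfies
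$|\Pb(n,\epsilon,t)-\Pb(\infty,\epsilon,t)|\ge c$.
\end{theorem}
\begin{proof}
Let $J_t$ be the interval of $\epsilon$ on which $q_t\in[q^*/3,2q^*/3]$.
It lies below $\eBP$ and approaches $\eBP$ as $t\to\infty$.
Across it, $\Pb(\infty,\epsilon,t)=\epsilon L(b(q_t))$ increases by at least a positive constant.

Let $\epsilon\in J_t$.
Since $f$ is increasing, the orbit cannot jump over the set $|z-q^*|\le\sqrt{|\delta|}$, and it enters this set within $C|\delta|$ of its upper end.
By~\eqref{neck}, at least $c|\delta|^{-1/2}$ indices $i\le t$ have $d_i\le C|\delta|$.
With the count following~\eqref{neck}, this gives $t\asymp|\delta|^{-1/2}$.
Also $d_t\asymp1$.

For $1\le l<t$, the mean value theorem gives $f'(q_l)=(d_{l+1}/d_l)e^{O(d_l)}$, because $f'$ is bounded below on the range of the orbit.
Hence
\[
\frac{\partial q_t}{\partial\epsilon}=\sum_{i=1}^t\frac{q_i}{\epsilon}\prod_{l=i}^{t-1}f'(q_l)\ge c\sum_{i=1}^t\frac{d_t}{d_i}\ge ct^3,
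\]
so $J_t$ has length at most $Ct^{-3}$.
On the other hand,
\[
\Bigl|\frac{\partial\Pb(n,\epsilon,t)}{\partial\epsilon}\Bigr|
=\frac{\bigl|\operatorname{Cov}(|U_t|/n,|U_0|)\bigr|}{\epsilon(1-\epsilon)}\le C\sqrt n .
\]
Thus $\Pb(n,\epsilon,t)$ changes by at most $C\sqrt n\,t^{-3}$ across $J_t$.
If $n/t^6$ is small enough, one endpoint of $J_t$ has the stated property.
\end{proof}

\section{$\alpha(\epsilon,t)$ and its limit for irregular ensembles}\label{sec:first}
For $k=1$, the calculation reduces to three recursions, which give the whole of $\alpha=\beta+\gamma$.
Let $\psi_s(z):=z\vartheta_s(z)$.
Let $\tau_{-1}=\tau_0:=0$, and let $\tau_s:=1/(x_{s-1}x_s)-1-\tau_{s-1}$ for $s\ge1$.
Define
\begin{align*}
\phi_s(z)&:=\begin{cases}
\psi_s'(z)/x_s-\epsilon^2\sum_ii\lambda_i(x_sz)^{i-1},& s\text{ even},\\[2pt]
\bar x_s\psi_s'(z)/x_s+\sum_jj\rho_j\bar x_s^{j-1}(1-\bar z^{j-1}),& s\text{ odd},
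\end{cases}\\
K_s(z)&:=\phi_s(z)-\tau_s\psi_s'(x_s)\psi_s'(z).
\end{align*}
Below, $\vartheta_s'$ and $\vartheta_s''$ are evaluated at $x_s$.

\begin{theorem}\label{thm:rec}
Let $\epsilon\in(0,1)$.
Starting from $M_0=V_0=0$ and $R_0=R_1=0$, define
\begin{align*}
M_{s+1}&=\vartheta_s'M_s+\tfrac12\vartheta_s''V_s+R_s'(x_s)-\tfrac12\tau_sx_s\psi_s''(x_s),\\
V_{s+1}&=(\vartheta_s')^2V_s+2\vartheta_s'R_s(x_s)+K_s(x_s),\\
R_{s+2}(z)&=\vartheta_{s+1}'\bigl(\vartheta_s'R_s(z)+K_s(z)\bigr).
\end{align*}
Then, with $s=2t$,
\begin{equation}
\alpha(\epsilon,t)=x_{s+1}M_s+\tfrac12\vartheta_s'\,(V_s-\tau_sx_s^2)+R_s(x_s).\label{alpha1}
\end{equation}
\end{theorem}
\begin{proof}
Fix $t$ and an admissible pair $(2t,r)$, and freeze the random path after $\sigma$.
By~\eqref{exit}, this changes the expectation of the integral in~\eqref{rde} by $O(h^2)$.
Put $G_s:=\Theta_s-\vartheta_s$ and $\xi_s:=X_s-x_s$.
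Their $j$th absolute moments are $O(h^{j/2})$, again by~\eqref{exit}.

Write $\langle Y\rangle:=\lim_{h\to0}h^{-1}\EE Y$.
Since $\EE[\Delta_s\mid\cF_{s-1}]=O(h)$, we have $\langle Y\Delta_s\rangle=0$ for every $\cF_{s-1}$-measurable $Y$ with $\EE Y^2=O(h)$.
So the covariances of the increments add, and the $G_s$ of opposite parities are uncorrelated at this order.
We first show that
\begin{equation}
\langle G_s(z)\rangle=-\tfrac12\tau_sz\psi_s''(z),\qquad \langle G_s(x_s)G_s(z)\rangle=K_s(z).\label{G}
\end{equation}
By~\eqref{pi},
\[
\pi_K=p_s^K\Bigl(1-\binom K2\Bigl(\frac1{N_{s-1}}-\frac1{N_{s-2}}\Bigr)+O(h^2)\Bigr),
\]
and $1/N_{s-1}-1/N_{s-2}=h(\tau_s-\tau_{s-2})$ to leading order.
Summing the conditional means of the increments gives the first formula in~\eqref{G}.

The conditional covariance of $W_{s,k}$ and $W_{s,l}$ is
\[
W_{s-2,k}W_{s-2,l}(\pi_{k+l}-\pi_k\pi_l)+\sum_{S\cap S'\ne\emptyset}(\pi_{|S\cup S'|}-\pi_{k+l}),
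\]
where $S$ and $S'$ run over the $k$-blocks and $l$-blocks of step $s-2$.
Because $\binom{k+l}2-\binom k2-\binom l2=kl$, the first term contributes $-(\tau_s-\tau_{s-2})\psi_s'(z')\psi_s'(z)$ to $\langle\Delta_s(z')\Delta_s(z)\rangle$.

The second term is linear in the $W_{s-2,K}$, since the union of two intersecting blocks is a block.
To leading order, it equals the whole conditional covariance in the following comparison model.
At step $s$, keep each socket independently with probability $x_s/x_{s-2}$, and normalize $\Theta_s$ by $x_s$ instead of $X_s$.
In this model $\Theta_s$ is a martingale along each parity, with mean $\vartheta_s$.
So the second terms, together with the channel step, sum to the covariance of $\Theta_s$ in the comparison model.
There the nodes are independent.

A variable node of degree $i$ contributes $hiz^{i-1}x_s^{-i}$ with probability $\epsilon x_s^i$, and $0$ otherwise.
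Summing the covariances over the $E\lambda_i/i$ nodes of each degree gives $h\phi_s(z)$ for even $s$.

A check node of degree $j$ keeps $l\sim\mathrm{Bin}(j,x_s)$ sockets.
By~\eqref{binom}, it contributes $h\varphi_z$, where
\[
\varphi_z=\frac l{x_s}\bigl(1-(1-z/x_s)^{l-1}\bigr)\quad(l\ge2),\qquad \varphi_z=0\quad(l\le1).
\]
Since $\varphi_{x_s}\varphi_z=l\varphi_z/x_s$, the binomial generating function gives
\[
\EE\varphi_z=j(1-\bar z^{j-1}),\qquad
\EE[\varphi_{x_s}\varphi_z]=j^2(1-\bar z^{j-1})+j\frac{\bar x_s}{x_s}\frac{d}{dz}\bigl[z(1-\bar z^{j-1})\bigr].
\]
Summing the covariances over the $E\rho_j/j$ nodes of each degree gives $h\phi_s(z)$ for odd $s$.
This proves~\eqref{G}.

By~\eqref{rde}, up to third-order terms,
\[
\xi_{s+1}=\vartheta_s'\xi_s+G_s(x_s)+\tfrac12\vartheta_s''\xi_s^2+G_s'(x_s)\xi_s .
\]
Therefore $M_s=\langle\xi_s\rangle$, $V_s=\langle\xi_s^2\rangle$ and $R_s(z)=\langle\xi_sG_s(z)\rangle$ satisfy the stated recursions.
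For the third, we use
\[
\langle\xi_{s+2}G_{s+2}(z)\rangle=\langle\xi_{s+2}G_s(z)\rangle=\vartheta_{s+1}'\langle\xi_{s+1}G_s(z)\rangle .
\]
Finally, expand the integral in~\eqref{rde} to second order.
The identities $nL'(1)=1/h$ and $\int_0^{x_s}z\psi_s''(z)\,dz=x_s^2\vartheta_s'$ give~\eqref{alpha1}.
\end{proof}

At a noncritical $\epsilon$, these recursions eventually contract, and their limit can be solved for.
Put $x:=q_\infty$, $y:=b(x)$, $a_i:=a^{(i)}(y)$, $b_i:=b^{(i)}(x)$ and $D:=1-a_1b_1>0$.
Define
\begin{align*}
\Lambda_0&:=\epsilon^2\sum_ii\lambda_iy^{2i-2},&\Lambda_1&:=\epsilon^2\sum_ii(i-1)\lambda_iy^{2i-3},\\
\Pi_0&:=\sum_jj\rho_j\bar x^{2j-2},&\Pi_1&:=\sum_jj(j-1)\rho_j\bar x^{2j-3},
\end{align*}
and
\begin{align*}
S_1&:=(\bar y-b_1x)^2+b_1^2(a_1-\Lambda_0)-\Pi_0,\\
S_2&:=x^2-\Lambda_0-a_1(1-2xy)+a_1^2(\bar y^2+2\bar xb_1-\Pi_0),\\
S_3&:=b_1^2(a_2-\Lambda_1)+a_1(\bar xb_2+\Pi_1)-2a_1b_1\bar y+b_1x(1+a_1b_1).
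\end{align*}

\begin{theorem}\label{thm:lim}
For every noncritical $\epsilon\in(0,1)$,
\begin{equation}
\alpha(\epsilon,\infty):=\lim_{t\to\infty}\alpha(\epsilon,t)
=\frac{x(b_1a_2S_1+b_2S_2)}{2D^3}+\frac{a_1S_1+2xS_3}{2D^2}+\frac{b_1(a_1-\Lambda_0)}{D},\label{closed}
\end{equation}
and $\Pb(n,\epsilon,\infty)=\epsilon L(y)+\alpha(\epsilon,\infty)/n+O(n^{-2})$.
\end{theorem}
\begin{proof}
The last assertion is Theorem~\ref{thm:main}(a).
If $x=0$, then $\epsilon<\eBP$, $\Lambda_0=0$ and $S_1=-b_1D$.
The right side of~\eqref{closed} is then $a_1b_1/(2D)$, and the claim follows from~\eqref{floor}.

Let $x>0$.
Subscripts e and o denote limits along even and odd $s$, with functions evaluated at $x_s$.
Along each parity, $\tau_s$ is nondecreasing and bounded, and $\tau_{\rm e}+\tau_{\rm o}=1/(xy)-1$.
Put $\hat x:=(x+a_1y)/D$ and $\hat y:=(y+b_1x)/D$.
Then
\begin{align*}
K_{\rm e}&=x/y+a_1-\Lambda_0-\tau_{\rm e}D^2\hat x^2,\\
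K_{\rm e}'&=2a_1/y+a_2-\Lambda_1-\tau_{\rm e}D\hat x(2a_1+ya_2),\\
K_{\rm o}&=y/x+1-2y+2\bar xb_1-\Pi_0-\tau_{\rm o}D^2\hat y^2,\\
K_{\rm o}'&=\bar x(2b_1/x+b_2)+\Pi_1-\tau_{\rm o}D\hat y(2b_1+xb_2).
\end{align*}
Over two steps, the recursions for $R$, $V$ and $M$ are affine, with multipliers tending to $a_1b_1$, $(a_1b_1)^2$ and $a_1b_1$.
These lie in $[0,1)$.
So $R$, then $V$, then $M$ converge along each parity, and the limits satisfy
\begin{align*}
D^2V_{\rm e}&=b_1^2K_{\rm e}+K_{\rm o},\qquad D^2V_{\rm o}=K_{\rm e}+a_1^2K_{\rm o},\\
DM_{\rm e}&=\tfrac12(b_1a_2V_{\rm e}+b_2V_{\rm o})+(b_1^2K_{\rm e}'+a_1K_{\rm o}')/D
-\tfrac12\tau_{\rm e}b_1y(2a_1+ya_2)-\tfrac12\tau_{\rm o}x(2b_1+xb_2),\\
\alpha(\epsilon,\infty)&=xM_{\rm e}+\tfrac12a_1(V_{\rm e}-\tau_{\rm e}y^2)+b_1K_{\rm e}/D .
\end{align*}
The last expression is affine in $\tau_{\rm e}$ and $\tau_{\rm o}$.
Using $b_1\hat x=\hat y-y$ and $a_1\hat y=\hat x-x$, one finds that both have the coefficient
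\[
-\frac{a_1\hat y^2}2-\frac xD\Bigl(\frac{b_1a_2\hat y^2+b_2\hat x^2}{2}+b_1(a_1\hat y+\hat x)\Bigr).
\]
Thus only their sum $\tau=1/(xy)-1$ matters.
Let $\phi_{\rm e},\phi_{\rm e}',\phi_{\rm o},\phi_{\rm o}'$ be the four expressions above without their $\tau$ terms.
Substitution of $\tau$ gives
\begin{align*}
b_1^2\phi_{\rm e}+\phi_{\rm o}-\tau D^2\hat y^2&=S_1,\\
\phi_{\rm e}+a_1^2\phi_{\rm o}-\tau D^2\hat x^2&=S_2,\\
b_1^2\phi_{\rm e}'+a_1\phi_{\rm o}'-\tau Db_1(a_1\hat y+\hat x)&=S_3-b_1D/y .
\end{align*}
The third line enters $\alpha(\epsilon,\infty)$ with the factor $x/D^2$.
Its last term cancels the term $b_1x/(yD)$ of $b_1\phi_{\rm e}/D$, and~\eqref{closed} follows.
\end{proof}

\section{Numerical calculations}\label{sec:num}
Theorem~\ref{thm:rec} can be compared with a direct count for $\lambda(z)=\rho(z)=z$, where the Tanner graph is a union of cycles.
For fixed $l$, a bit lies on a cycle with $l$ variable nodes with probability $1/(2n)+O(n^{-2})$.
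It is then undecided with probability $\epsilon^{\min\{l,2t+1\}}$.
Hence $\alpha(\epsilon,t)=\frac12\sum_{l=1}^{2t}(\epsilon^l-\epsilon^{2t+1})$, which is $13/32$ for $\epsilon=1/2$ and $t=2$.
The recursions give $x_4=1/4$, $\tau_4=10$, $M_4=-1$, $V_4=7/4$ and $R_4(z)=z$.
With these values, \eqref{alpha1} is also $13/32$.

As an example of Theorem~\ref{thm:lim} above the threshold, take $\lambda(z)=z$, $\rho(z)=z^2$ and $\epsilon=2/3$.
Then $x=1/2$, $y=3/4$, $D=1/3$ and $(S_1,S_2,S_3)=(1/24,-1/36,-1/3)$.
Therefore $\Pb(n,2/3,\infty)=3/8-1/(2n)+O(n^{-2})$.

\section{Conclusion and future works}\label{sec:end}
For unexpurgated irregular ensembles with bounded degrees at least two, the bit error probability on the BEC has been expanded to all orders in $1/n$.
At noncritical erasure probabilities, the expansion is uniform in the number of iterations, and its first correction has the limit~\eqref{closed}.
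Around a simple threshold, uniform accuracy in $\epsilon$ ends at $t$ of order $n^{1/6}$.

The constants in~\eqref{main} have not been evaluated, so the bounds do not certify the accuracy at a particular short blocklength.
Uniformity across a marginal threshold, expurgated ensembles, and channels other than the BEC are not treated here.

\end{document}
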